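# Accuracy limits of feature-averaging means on irreducible symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

The log-extrinsic and log-Euclidean means are cheap because they average a fixed list of functions of the data, called features, and then transform the result. We study how close any mean of this kind can be to the Fréchet mean. We consider the worst case over weighted samples in a ball of radius $R\to\infty$, in the determinant-one surface of a fixed irreducible symmetric cone of rank $r\ge2$. Errors are counted in standard deviations of the sample, up to an additive $o(R)$.

When $r$ is odd, every mean with $e^{o(R)}$ features errs on some sample by at least $\frac12\cot\frac{\pi}{2r}$ standard deviations. This constant is attained as soon as the number of features grows faster than $R$. In the same range, the optimal constant is $0$ on Lorentz cones, and for even $r\ge4$ we determine its square within $1/4$. With $o(R)$ features, or with $e^{o(R)}$ equivariant features, no finite constant is possible. The upper bounds are existence results, with no claim on running time.

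**Keywords:** Symmetric cone; Fréchet mean; log-extrinsic mean; linear sketch; lower bound

## 1 Introduction

On a curved space, the Fréchet mean $F$ is usually found by an iteration which reads the sample at every step. A mean recovered from a single sum over the data is more convenient, since sums can be updated and merged. It is natural to ask how much accuracy must be given up in exchange.

Let $\mathcal C$ be an irreducible symmetric cone of rank $r\geq2$, and $\mathcal S$ its surface of determinant one. The log-extrinsic mean of Chevallier and Nielsen (2024) treats determinants exactly as $F$ does. On $\mathcal S$ it reduces to the extrinsic mean $E$, the arithmetic mean rescaled to determinant one. They prove that $E=F$ for distributions invariant under the stabilizer of a point. On Lorentz cones, invariance under a geodesic symmetry is enough. One may hope to dispense with symmetry, at least approximately, by averaging richer functions than the identity.

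This paper describes the limits of such improvements. We consider all means of the form

$$M(\mu)=\Phi\Big(\int f\,d\mu\Big),\qquad f\text{ valued in }\mathbb R^N. \tag{1}$$

For weighted samples $\mu$ in a given ball of $\mathcal S$ of radius $R$, with standard deviation $\sigma(\mu)$, we ask for a uniform guarantee

$$d(M(\mu),F(\mu))\le\kappa\,\sigma(\mu)+o(R),\qquad R\to\infty. \tag{2}$$

When $r$ is odd, $N/R\to\infty$ and $N=e^{o(R)}$, we prove that the least possible $\kappa$ is $\frac12\cot\frac\pi{2r}$. For $3\times3$ matrices it is $\sqrt3/2$, whereas for $2\times2$ matrices it is $0$. Since $R$ is comparable to the logarithm of the largest condition number in the ball, any improvement of the constant requires a number of features which is a power of that condition number.

Particular substitutes for the Fréchet mean have been widely studied, see Arsigny et al. (2006) and Jeuris et al. (2012). Brunel and Serres (2025) study distributed estimation on symmetric spaces. Lower bounds in geodesically convex optimization, such as Criscitiello (2026), count oracle queries and do not concern Eq.1. The model of Eq.1 is that of linear sketching, see Gribonval et al. (2021). We know of no earlier result determining its accuracy for the Fréchet mean on large balls.

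Section 2 defines the class of means. Section 3 treats small and equivariant families of features, which include that of the log-extrinsic mean. Section 4 states the main lower bound, and section 5 the upper bound. Section 6 discusses what remains open. The two longer proofs are in the appendix.

## 2 Feature-averaging means

We refer to Faraut and Korányi (1994) for symmetric cones. Let $V$ be the Jordan algebra of $\mathcal C$, $o$ its unit, and $G(\mathcal S)$ the group of linear automorphisms of $\mathcal C$ preserving $\mathcal S$. Lorentz cones are the cones of rank $2$. The letters $c,C$ denote positive constants which depend only on the cone and may change from line to line.

We use the invariant metric equal to $\operatorname{trace}(u^2)$ at $o$. It makes $\mathcal S$ a Hadamard manifold, and the other invariant metrics are its multiples. Let $\lambda(x)\in\mathbb R^r$ list the logarithms of the eigenvalues of $x$ in non-increasing order. Then $d(o,x)=|\lambda(x)|$ and $|\lambda(x)-\lambda(y)|\le d(x,y)$.

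Let $B_R$ be the closed ball of center $o$ and radius $R$ in $\mathcal S$. Let $\mathbb P_R$ be the set of finitely supported probability measures on $B_R$, and put $\sigma(\mu)^2=\int d(F(\mu),y)^2d\mu(y)$. We use three standard inequalities, see Sturm (2003) and Karcher (1977). If $Y,Y'$ are bounded random points with laws $\mu,\mu'$, then for all $x\in\mathcal S$,

$$\mathbb E\,d(x,Y)^2\ge\sigma(\mu)^2+d(x,F(\mu))^2, \tag{3}$$

$$d(F(\mu),F(\mu'))\le\mathbb E\,d(Y,Y'), \tag{4}$$

$$d(x,F(\mu))\le|\mathbb E\log_xY|. \tag{5}$$

The right side of Eq.5 vanishes at $x=F(\mu)$.

**Definition 1.** *A mean with $N\ge1$ features on $B_R$ is a map $M:\mathbb P_R\to\mathcal S$ of the form of Eq.1, where $f:B_R\to\mathbb R^N$ and $\Phi:\mathbb R^N\to\mathcal S$ are arbitrary maps. The features are equivariant if $f$ extends to $\mathcal S$ with $f(gx)=\rho(g)f(x)$, for a continuous linear representation $\rho$ of $G(\mathcal S)$.*

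The extrinsic mean has the equivariant features $f(x)=x$, and the log-Euclidean mean has the features $f(x)=\log x$. Maximum likelihood estimators of location in exponential families are further examples.

**Definition 2.** *Let $N(R)$ be a function of the radius. A number $\kappa\ge0$ is attainable if there are means $M_R$ with at most $N(R)$ features on $B_R$ for which Eq.2 holds uniformly in $\mu\in\mathbb P_R$. Denote by $\kappa^*$ the infimum of the attainable numbers, with $\kappa^*=\infty$ if there are none.*

Our bounds involve the constants

$$\kappa_r^+=\frac12\cot\frac\pi{2r},\qquad \kappa_r^-=\begin{cases}\kappa_r^+&r\text{ odd},\\ \sqrt{(\kappa_r^+)^2-1/4}&r\text{ even}.\end{cases}$$

## 3 Few features and equivariant features

All our lower bounds exhibit two measures with equal averaged features and distant Fréchet means. This is the null space argument of compressed sensing, see Cohen et al. (2009). The first lemma shows that approximate equality suffices.

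Let $Z\subset B_R$ be a compact set on which $f$ is continuous, for instance a finite set. Let $W$ be the space of functions on $Z$ spanned by $1$ and the coordinates of $f$. For a finitely supported signed measure $\tau$ on $Z$, define $\|\tau\|_f$ as the infimum of $\sum_z|\tau'(\{z\})|$ over the finitely supported $\tau'$ on $Z$ which agree with $\tau$ on $W$.

**Lemma 1.**

1. *There are at most $N+1$ functions $h_j\in W$, bounded by $1$, such that $\|\tau\|_f\le\sum_j|\int h_j\,d\tau|$ for all $\tau$.*
2. *Let $\mu,\mu'\in\mathbb P_R$ be supported on $Z$, with $\|\mu-\mu'\|_f\le\eta$ and $\eta>0$. For every mean $M$ with features $f$, some $\nu\in\mathbb P_R$ satisfies*
$$\sigma(\nu)\le\max(\sigma(\mu),\sigma(\mu'))+2R\sqrt\eta,\qquad d(M(\nu),F(\nu))\ge\tfrac12d(F(\mu),F(\mu'))-2R\eta.$$

*Proof.* 1. We use Auerbach's construction. Take a basis $(g_i)$ of $W$ and points $z_j\in Z$ maximizing $|\det(g_i(z_j))|$. By Cramer's rule, the functions $h_j\in W$ with $h_j(z_i)=\delta_{ij}$ are bounded by $1$. The measure $\sum_j(\int h_jd\tau)\delta_{z_j}$ agrees with $\tau$ on $W$.

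2. Choose $\tau'$ agreeing with $\mu-\mu'$ on $W$, of total variation at most $2\eta$. Its positive and negative parts have the same mass $m\le\eta$. The probability measures
$$\frac{\mu+\tau'_-}{1+m}\quad\text{and}\quad\frac{\mu'+\tau'_+}{1+m}$$
have the same image by $M$, and both satisfy the bound on $\sigma$. By Eq.4, their Fréchet means are within $2R\eta$ of $F(\mu)$ and $F(\mu')$ respectively. One of them is therefore a suitable $\nu$. $\square$

The constant answer $o$ errs by at most $R$. The next theorem shows that few features, or equivariant ones, do hardly better, even on concentrated samples.

**Theorem 1.** *Let $r\ge2$, $R\ge2$, and let $M$ be a mean with $N$ features on $B_R$.*

1. *For every $\eta\in(0,1)$, there is $\mu\in\mathbb P_R$ with $\sigma(\mu)\le2R\sqrt\eta$ and*
$$d(M(\mu),F(\mu))\ge(1-2\eta)R-CN\log(3/\eta).$$
2. *If the features are equivariant, there is $\mu\in\mathbb P_R$ with $\sigma(\mu)\le2$ and*
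$$d(M(\mu),F(\mu))\ge R-C\log(NR).$$

*Proof.* 1. The surface $\mathcal S$ contains a totally geodesic hyperbolic plane through $o$. Let $Z$ consist of $K=\lfloor(3/\eta)^{N+1}\rfloor+1$ equally spaced points on its circle of radius $R$. Their mutual distances are at least $2R-C\log K$. For $\|\cdot\|_f$, their Dirac masses lie in the unit ball of a normed space of dimension at most $N+1$. By comparing volumes, two of them are within $\eta$ of each other. Lemma 1 concludes.

2. Fix a Jordan frame $c_1,\dots,c_r$, and let $H$ be the multiplication by $2(c_1-c_2)$. The curve
$$x(t)=e^{tH}o=e^{2t}c_1+e^{-2t}c_2+c_3+\dots+c_r$$
is a geodesic of speed $\sqrt8$. Take $T=R/\sqrt8$ and $Z=x([-T,T])$. The element $H$ is a coroot of $G(\mathcal S)$, hence the semisimple element of an $\mathfrak{sl}_2$-triple. Thus $d\rho(H)$ is diagonalizable, with integer eigenvalues of modulus less than $N$.

It follows that for $h\in W$, the function $h(x(t))$ is a combination of the $e^{jt}$ with $|j|\le N$. Therefore
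$$\tfrac14\big(h(x(t))-h(x(-t))\big)^2=P(\cosh t),$$
where $P$ is a polynomial of degree at most $2N$ and $P(1)=0$. If $|h|\le1$, then $|P|\le1$ on $[1,\cosh T]$, and Markov's inequality gives $|P'|\le8N^2/(\cosh T-1)$ there. Hence $P(\cosh t)\le8N^2e^{t-T}$ for $0\le t\le T$. By the first part of Lemma 1,
$$\|\delta_{x(t)}-\delta_{x(-t)}\|_f\le12N^2e^{(t-T)/2}.$$
Apply the second part with $t=T-2\log(12N^2R^2)$ and $\eta=R^{-2}$. If this $t$ is negative, the statement is trivial. $\square$

On a Lorentz cone, $E(\mu)$ minimizes $x\mapsto\int\cosh(d(x,y)/\sqrt2)\,d\mu(y)$, because the integrand is the Minkowski product of $x$ and $y$. Comparing with $x=o$, Jensen's inequality and Eq.4 give $d(E(\mu),F(\mu))\le R$. On these cones, the worst-case error of the extrinsic mean is thus asymptotically optimal among means with $e^{o(R)}$ equivariant features.

## 4 A lower bound in rank at least three

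From rank three on, an obstruction remains for arbitrary features, until their number is exponential in $R$.

**Theorem 2.** *Let $r\ge3$. There are constants $\beta,C>0$, depending only on the cone, with the following property. For $R\ge C$ and every mean $M$ with $N$ features on $B_R$, some $\mu\in\mathbb P_R$ satisfies*

$$\sigma(\mu)\le\beta R+C,\qquad d(M(\mu),F(\mu))\ge\kappa_r^-\,\beta R-C\log(NR).$$

The proof is in appendix 7.1. The example consists of two clouds of matrices. The large eigenspaces of odd dimension are slightly randomized in the first cloud, and those of even dimension in the second. Averaging over such a cloud smooths every feature, so that a small motion of the clouds goes unnoticed. Yet there is a motion which is small for both clouds and displaces their Fréchet mean by a distance of order $R$.

The smoothing is inspired by the inequality of Lafforgue (2008) for averages over circles of the sphere, which underlies strong property (T), see de la Salle (2022). The clouds are placed using the classical Coxeter plane of the symmetric group.

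## 5 Upper bound and optimal constants

**Theorem 3.** *Let $\kappa=0$ if $r=2$, and $\kappa=\kappa_r^+$ if $r\ge3$. For every $\varepsilon>0$ there is $C_\varepsilon$, depending on $\varepsilon$ and the cone, such that for $R\ge C_\varepsilon$ some mean $M$ with at most $C_\varepsilon R$ features on $B_R$ satisfies*

$$d(M(\mu),F(\mu))\le\kappa\,\sigma(\mu)+\varepsilon R\qquad\text{for all }\mu\in\mathbb P_R.$$

The proof is in appendix 7.2. Each data point is described by a bounded number of paths from $o$. The paths are hashed, as in deterministic sketches for frequent items, see Nelson et al. (2014). The three theorems combine as follows.

**Corollary 1.** *Let $\mathcal C$ be an irreducible symmetric cone of rank $r\geq2$.*

1. *If $N(R)=o(R)$, then $\kappa^*=\infty$. The same holds if $N(R)=e^{o(R)}$ and the features are required to be equivariant.*
2. *If $N(R)/R\to\infty$ and $N(R)=e^{o(R)}$, then*
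$$\kappa^*=0\ \ (r=2),\qquad\kappa^*=\frac12\cot\frac\pi{2r}\ \ (r\text{ odd}),\qquad\kappa_r^-\le\kappa^*\le\kappa_r^+\ \ (r\ge4\text{ even}).$$
3. *If $N(R)\ge e^{CR}$ with $C$ large enough, then $\kappa^*=0$.*

*Proof.* The first point follows from Theorem 1, with $\eta\to0$ so slowly that $N\log(3/\eta)=o(R)$. The second follows from Theorems 2 and 3, with $\varepsilon\to0$ slowly. For the third, round the data to a $1$-net of $B_R$ with at most $e^{CR}$ points, and record their histogram. By Eq.4, its Fréchet mean is within $1$ of $F(\mu)$. $\square$

Some values of the constant in the second point are given below.

| $r$ | 2 | 3 | 4 | 5 | 20 |
|---|---|---|---|---|---|
| $\kappa^*$ | 0 | 0.866 | 1.098 to 1.208 | 1.539 | 6.33 to 6.36 |

## 6 Discussion and open problems

On Lorentz cones, giving up equivariant features allows an error $o(R)$ with a nearly linear number of features. In higher rank, such an error requires exponentially many. For $r\ge4$ and $e^{o(R)}$ features the constant even exceeds $1$, while one point drawn at random from the sample has root mean square error $\sigma(\mu)$.

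These are worst-case statements about features chosen before the sample. The measures of Theorem 2 include a mass of at most $R^{-2}$ whose position depends on the features. The results do not apply to random subsampling or to nonlinear summaries, and they are compatible with the good behavior of log-extrinsic means on symmetric distributions. When $\Phi$ is continuous, approximating the weights by rationals extends the lower bounds to unweighted samples.

Two questions are left open. First, we have not determined $\kappa^*$ in even rank $r\ge4$. Second, the map $\Phi$ of Theorem 3 comes from Helly's theorem, and we do not know whether it can be computed efficiently.

## 7 Appendix

### 7.1 Proof of theorem 2

Let $U$ be the group of real lower triangular $r\times r$ matrices with unit diagonal. The Lebesgue measure on the entries is bi-invariant, so $(\rho_gH)(G)=H(Gg)$ is a unitary representation on $L^2(U)$. Let $J$ be the set of odd elements of $\{1,\dots,r-1\}$, or the set of even ones. Writing $E_{ij}$ for the matrix units, define

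$$\xi=uu',\qquad u=I+\sum_{k\in J}s_kE_{k+1,k},\qquad u'=I+\sum_{k\notin J}s_kE_{k+1,k},$$

where the $s_k$ are independent, with a fixed smooth density supported in $[-1,1]$. Put $T=\mathbb E\rho_\xi$.

The next lemma is an instance of the smoothing method of Christ (1985) and Ricci and Stein (1988). We include the argument.

**Lemma 2.** *Fix a strictly lower triangular $X$ with entries in $\{0,1\}$ and $X^2=0$, and let $w_\varepsilon=I+\varepsilon X$. For $0<\varepsilon\le1$, the operator $(1-\rho_{w_\varepsilon})T$ has norm at most $C\varepsilon^c$.*

*Proof.* Let $Q=TT^*$. Then $Q^m=\mathbb E\rho_\Psi$, where $\Psi=\xi_1\xi_2^{-1}\cdots\xi_{2m-1}\xi_{2m}^{-1}$ is built from independent copies of $\xi$. It is a polynomial function of parameters with a smooth, compactly supported density $\psi$.

Since $I+sE_{ji}$ is the commutator of $I+sE_{j,j-1}$ and $I+E_{j-1,i}$ for $j>i+1$, every element of $U$ is a product of boundedly many matrices $I+sE_{k+1,k}$. Fix $m$ so large that $\Psi$, defined on all real parameters, is onto. By Sard's theorem, some maximal minor $P$ of $d\Psi$ is a nonzero polynomial. By Cramer's rule, there is a vector field $Y$ on $\{P\ne0\}$ such that $PY$ is polynomial and $d\Psi(Y)=X\Psi$.

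Let $\varphi$ be smooth on $U$, with $|\varphi|\le1$. Then $\partial_\varepsilon\varphi(w_\varepsilon\Psi)=Y[\varphi(w_\varepsilon\Psi)]$. Let $\chi:\mathbb R\to[0,1]$ be smooth, zero on $[-1,1]$ and one outside $[-2,2]$. For $0<\eta\le1$, integration by parts gives
$$\Big|\partial_\varepsilon\int\varphi(w_\varepsilon\Psi)\chi(P/\eta)\psi\Big|\le\int\big|\operatorname{div}(\chi(P/\eta)\psi Y)\big|\le C\eta^{-2}.$$
Since $P$ is a nonzero polynomial, the event $|P|\le2\eta$ has probability at most $C\eta^c$. Taking $\eta=\varepsilon^{1/3}$, the laws of $\Psi$ and $w_\varepsilon\Psi$ are within $C\varepsilon^c$ in total variation. Hence $\|(1-\rho_{w_\varepsilon})Q^m\|\le C\varepsilon^c$.

Finally, let $\|H\|=1$ and $K=(1-\rho_{w_\varepsilon})^*H$, so that $\|K\|\le2$. Hölder's inequality for the spectral measure of $Q$ gives
$$\|T^*K\|^2=\langle QK,K\rangle\le\langle Q^mK,K\rangle^{1/m}\|K\|^{2-2/m}\le C\varepsilon^{c/m}.$$
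Taking adjoints proves the lemma. $\square$

Since $r\ge3$, $V$ is an algebra of Hermitian matrices and contains the real symmetric ones. The real matrices of $\mathcal S$ form a totally geodesic submanifold, in which we construct the measures. Write $g\cdot y=gyg^T$. For $p\in\mathbb R^r$ with zero sum, put $e^p=\operatorname{diag}(e^{p_i})$ and $D_p=e^{p/2}$.

**1. Two vectors and an involution.** Let $\theta=\pi/r$ and $\omega_i=(-1)^i\,2\lfloor i/2\rfloor\theta$ for $1\le i\le r$. These are the angles of the vertices of a regular $r$-gon. The vectors $\zeta(\alpha)=(\cos(\omega_i-\alpha))_i$ have zero sum, and $\langle\zeta(\alpha),\zeta(\alpha')\rangle=\frac r2\cos(\alpha-\alpha')$.

Put $t=1$ for odd $r$, and $t=1/\cos\theta$ for even $r$. Let $a,b$ be the positive multiples, of norm $\ell=R/(2+2t)$, of
$$\zeta(0)=(1,\cos2\theta,\cos2\theta,\cos4\theta,\dots),\qquad\zeta(\theta)=(\cos\theta,\cos\theta,\cos3\theta,\cos3\theta,\dots).$$
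Both are non-increasing. Moreover $a_k=a_{k+1}$ for even $k$, and $b_k=b_{k+1}$ for odd $k$.

The vector $ta-b$ is proportional to $\zeta(\alpha_0)$, where $\alpha_0=\theta/2-\pi/2$ for odd $r$ and $\alpha_0=\theta-\pi/2$ for even $r$. In both cases $\alpha_0$ is an integer multiple of $\theta$. The reflection $\omega\mapsto2\alpha_0-\omega$ therefore preserves the polygon, and defines an involution $\iota$ of the coordinates. It maps $\zeta(\alpha)$ to $\zeta(2\alpha_0-\alpha)$. Hence it fixes $ta-b$, and $\iota b=-a$ for odd $r$, while $\iota b=-b$ for even $r$.

Define $\beta$ by $\beta R=\sqrt t\,|a-b|=2\sqrt t\,\ell\sin(\theta/2)$. Since $\frac12|b-\iota b|$ equals $\ell\cos(\theta/2)$ for odd $r$ and $\ell$ for even $r$, we have

$$\tfrac12|b-\iota b|=\kappa_r^-\beta R. \tag{6}$$

**2. The two clouds.** They have the following parameters.

| Weight | $v$ | $p$ | $q$ | $J$ |
|---|---|---|---|---|
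| $t/(1+t)$ | $ta$ | $a$ | $b$ | odd |
| $1/(1+t)$ | $b$ | $tb$ | $ta$ | even |

In both rows $v+q=ta+b$ and $|v+p|=R/2$. Also $u$ commutes with $D_q$, and $u'$ with $D_p$. The weighted mean of $p-q$ is $0$, and that of $|p-q|^2$ is $(\beta R)^2$.

Let $\varrho$ have zero sum and gaps $\varrho_k-\varrho_{k+1}=2\log R$. The matrix $\bar\xi=D_\varrho\xi D_\varrho^{-1}=\bar u\bar u'$ is obtained from $\xi$ by dividing each $s_k$ by $R$. For $g\in U$, let $\mu_g$ be the weighted mixture of the laws of the two points $gD_v\bar\xi\cdot e^p$. With $x=e^{ta+b}$, we claim that

$$d(F(\mu_g),g\cdot x)\le C,\qquad\sigma(\mu_g)\le\beta R+C. \tag{7}$$

Apply the isometry $(gD_{v+q})^{-1}$. It sends $g\cdot x$ to $I$, and a point of a cloud to $y=\bar uD_{p-q}\bar u'\cdot I$. By Eq.5, it suffices to prove $|\log y-(p-q)|\le C$. The point $y$ is within $C/R$ of $\bar u\cdot e^{p-q}$. Since $\log$ is $1$-Lipschitz on $\mathcal S$, we may replace $y$ by that point.

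The matrix $A=\bar u-I$ satisfies $A^2=0$ and $|A|\le C/R$. The path $y_s=(I+sA)\cdot e^{p-q}$, for $0\le s\le1$, has velocity $Ay_s+y_sA^T$. Let $\lambda=\lambda(y_s)$, so that $|\lambda|\le CR$. In an orthonormal eigenbasis of $y_s$, the derivative of $\log y_s$ has entries
$$(A_{ij}e^{\lambda_j}+e^{\lambda_i}A_{ji})\frac{\lambda_i-\lambda_j}{e^{\lambda_i}-e^{\lambda_j}},$$
extended by continuity when $\lambda_i=\lambda_j$. They are bounded by $|A|(2+|\lambda_i-\lambda_j|)\le C$. This proves Eq.7.

**3. A motion which displaces the mean.** Take $X=\sum_{i<\iota(i)}E_{\iota(i),i}$, so that $X^2=0$. Put
$$\Delta=D_{v+\varrho},\qquad\bar w=\Delta w_\varepsilon\Delta^{-1}.$$
Since $\iota$ fixes $ta-b$, the matrix $D_{ta-b}$ commutes with $X$. Hence $\bar w$ is the same for both clouds.

Using the first cloud, $d(x,\bar w\cdot x)=d(I,D_{b-\varrho}^{-1}w_\varepsilon D_{b-\varrho}\cdot I)$. The matrix $D_{b-\varrho}^{-1}w_\varepsilon D_{b-\varrho}$ has one $2\times2$ unipotent block for each pair $i<\iota(i)$. Its off-diagonal entry is at least $\varepsilon R^{-r}e^{(b_i-b_{\iota(i)})/2}$, and bounds its largest singular value from below. The block thus contributes log-eigenvalues $\pm l_i$, with $l_i\ge0$ and $l_i\ge b_i-b_{\iota(i)}-C\log(R/\varepsilon)$. Therefore

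$$d(x,\bar w\cdot x)\ge|b-\iota b|-C\log(R/\varepsilon). \tag{8}$$

**4. The features miss this motion.** Let $\Omega\subset U$ be the cube of matrices with entries in $[-1,1]$. Since $v+\varrho$ is decreasing, conjugation by $\Delta$ does not increase the entries of lower triangular matrices. Hence, for $g\in\Omega$, all the matrices $g\Delta\xi\Delta^{-1}$ and $g\Delta w_\varepsilon\xi\Delta^{-1}$ lie in a compact set $\Omega'\subset U$ independent of $R$ and $\varepsilon$. For $R\ge C$, we have $\Omega'\cdot e^{v+p}\subset B_R$. In particular $\mu_g$ and $\mu_{g\bar w}$ are supported in $B_R$.

Let $\operatorname{pr}$ be a measurable map from $B_R$ to a finite subset $Z$, moving points by at most $1$. Let $h:Z\to[-1,1]$. For each cloud, define
$$H(G)=h\big(\operatorname{pr}(\Delta G\cdot e^{p-\varrho})\big)\quad\text{for }G\in\Delta^{-1}\Omega'\Delta,$$
and $H=0$ elsewhere. If $g\in\Omega$ and $G=\Delta^{-1}g\Delta$, the averages of $h\circ\operatorname{pr}$ over this cloud in $\mu_g$ and in $\mu_{g\bar w}$ are $TH(G)$ and $TH(Gw_\varepsilon)$.

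For $g$ uniform in $\Omega$, the matrix $G$ is uniform in $\Delta^{-1}\Omega\Delta$. By Cauchy–Schwarz and Lemma 2,
$$\mathbb E|TH(G)-TH(Gw_\varepsilon)|\le\frac{C\varepsilon^c\|H\|_2}{\operatorname{vol}(\Delta^{-1}\Omega\Delta)^{1/2}}\le C\varepsilon^c\Big(\frac{\operatorname{vol}\Omega'}{\operatorname{vol}\Omega}\Big)^{1/2}.$$
Sum over the two clouds and over the functions $h_j$ of Lemma 1. For some $g\in\Omega$, we get
$$\|\operatorname{pr}_*\mu_g-\operatorname{pr}_*\mu_{g\bar w}\|_f\le C(N+1)\varepsilon^c.$$

Choose $\varepsilon=(NR)^{-C'}$, with $C'$ large enough to make this at most $R^{-2}$. Rounding by $\operatorname{pr}$ moves Fréchet means and standard deviations by at most $1$. By Eqs.6–8, the two rounded measures have standard deviation at most $\beta R+C$, and their Fréchet means are at least $2\kappa_r^-\beta R-C\log(NR)$ apart. The second part of Lemma 1 gives the theorem. $\square$

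### 7.2 Proof of theorem 3

We begin with two geometric lemmas. The matrix norm computed in the first is the classical constant of Pick's inequality.

**Lemma 3.** *Let $p,q\in\mathbb R^r$ have zero sum. If the closed intervals with endpoints $p_i,q_i$ have a connected union, then $|p+q|\le2\kappa_r^+|p-q|$.*

*Proof.* Let $m_i$ and $l_i$ be the centers and radii of the intervals. We must prove $|m|\le2\kappa_r^+|l|$. By enlarging the radii and passing to the limit, we may assume that they are positive. Keep them fixed, and maximize $|m|$ over the compact set of zero-sum vectors giving a connected union.

Suppose that at a maximum, two intervals have overlapping interiors. Take a spanning tree of the intersection graph containing this pair as an edge. Removing the edge splits the intervals in two groups. They can be translated slightly relative to each other, in either direction, keeping the union connected and the sum zero. One direction increases $|m|$, a contradiction.

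The intervals are therefore laid end to end, and after relabeling, $m_i-m_{i+1}=l_i+l_{i+1}$. Thus $m$ is the orthogonal projection of $Al$ on the zero-sum hyperplane, where $A_{ij}=\operatorname{sign}(j-i)$. The skew-symmetric matrix $A$ has the eigenvectors $(\omega^j)_j$ with $\omega^r=-1$, and the eigenvalues $(1+\omega)/(1-\omega)$. Its norm is $\cot\frac\pi{2r}$. $\square$

Fix $\tau\ge1$ and $1\le k<r$. Suppose that $\lambda_k(y)-\lambda_{k+1}(y)\ge2\tau$, and let $e_k(y)$ be the sum of the spectral idempotents of the $k$ largest eigenvalues of $y$. Define
$$z_k(o,y)=\exp\big(\tau(e_k(y)-\tfrac kr\,o)\big).$$
For any other $w\in\mathcal S$, fix $g_w\in G(\mathcal S)$ with $g_wo=w$, and put $z_k(w,y)=g_wz_k(o,g_w^{-1}y)$ whenever this is defined.

Moving from $w$ to $z_k(w,y)$ is a step towards $y$. Indeed, let $\lambda=\lambda(g_w^{-1}y)$, and let $\varpi$ have coordinates $1_{i\le k}-k/r$. Then $|\varpi|^2=k(r-k)/r\ge\frac12$ and $\langle\lambda,\varpi\rangle=\frac1r\sum_{i\le k<j}(\lambda_i-\lambda_j)\ge2\tau|\varpi|^2$. Hence

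$$d(z_k(w,y),y)^2=|\lambda-\tau\varpi|^2\le d(w,y)^2-\tfrac32\tau^2. \tag{9}$$

**Lemma 4.** *Let $w,x,y\in\mathcal S$ with $d(x,y)\le e^{\tau/2}$, and let $m$ be the midpoint of $x$ and $y$. Suppose there is no $k$ for which $z_k(w,x)$ and $z_k(w,y)$ are both defined and at distance at most $1$. Then*
$$d(w,m)\le\kappa_r^+d(x,y)+C\tau.$$
*If $r=2$, we also have $d(w,x)+d(w,y)\le d(x,y)+C\tau$.*

*Proof.* We may assume $w=o$. Put $D=d(x,y)$. We first show that each gap $\lambda_k-\lambda_{k+1}$ is less than $2\tau$ somewhere on the geodesic $[x,y]$.

At a point with log-eigenvalues $\lambda_i$, write a tangent vector in the Peirce decomposition as $u=\sum_{i\le j}u_{ij}$. Its squared Riemannian norm is $\sum e^{-\lambda_i-\lambda_j}|u_{ij}|^2$. Where the $k$-th gap is positive, the derivative formula for spectral functions, see Sun and Sun (2008), gives
$$de_k(u)=\sum_{i\le k<j}\frac{u_{ij}}{e^{\lambda_i}-e^{\lambda_j}}.$$
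Since $z_k=e^{-\tau k/r}(o+(e^\tau-1)e_k)$, the squared Riemannian norm of $dz_k(u)$ is
$$\sum_{i\le k<j}\frac{\sinh^2(\tau/2)}{\sinh^2((\lambda_i-\lambda_j)/2)}\,e^{-\lambda_i-\lambda_j}|u_{ij}|^2.$$
If the $k$-th gap stayed at least $2\tau$ on $[x,y]$, we would get $d(z_k(o,x),z_k(o,y))\le e^{-\tau/2}D\le1$, contrary to the assumption.

The image of $[x,y]$ by $\lambda$ is a path of length at most $D$. For each $k$, mark one time at which its $k$-th gap is less than $2\tau$. Let $k_1,\dots,k_{r-1}$ be the order of these times, and let $s_k$ exchange the coordinates $k$ and $k+1$. Unfold the path by applying $s_{k_1}\cdots s_{k_j}$ to the portion following the $j$-th marked time. This preserves lengths and creates $r-1$ jumps of size at most $2\sqrt2\tau$. With $P=s_{k_1}\cdots s_{k_{r-1}}$, $p=\lambda(x)$ and $q=P\lambda(y)$, we obtain
$$|p-q|\le D+\eta,\qquad\eta=2\sqrt2(r-1)\tau.$$
For $r=2$ we have $q=-\lambda(y)$, which proves the last assertion.

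The permutation $P$ preserves no set $\{1,\dots,k\}$ with $1\le k<r$, because exactly one of its factors fails to preserve that set. It follows that the intervals with endpoints $p_i,q_i$ have a connected union. Otherwise, the indices of the intervals above a separating point would form both $\{1,\dots,k\}$ and its image by $P$.

By non-positive curvature, Lemma 3 and $2\kappa_r^+\ge1$,
$$\begin{aligned}4d(o,m)^2&\le2|p|^2+2|q|^2-D^2=|p+q|^2+|p-q|^2-D^2\\&\le(2\kappa_r^+)^2(D+\eta)^2+2\eta(D+\eta)\le\big(2\kappa_r^+(D+\eta)+\eta\big)^2.\qquad\square\end{aligned}$$

We now prove the theorem. Fix $\delta\in(0,1)$, put $\tau=\delta R$, and take $R$ large in terms of $\delta$.

**1. Paths.** Let $\Gamma$ be a maximal $1$-separated subset of $\mathcal S$ containing $o$. Let $A(w,y)$ be the set of points of $\Gamma$ within distance $2$ of one of the defined points $z_k(w,y)$. It has at most $C$ elements. If $A(w,x)\cap A(w,y)=\emptyset$ and $x,y\in B_R$, the assumptions of Lemma 4 hold.

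For $y\in B_R$, a $y$-path is a sequence $(w_0,\dots,w_j)$, $j\geq0$, with $w_0=o$ and $w_{i+1}\in A(w_i,y)$. By Eq.9, each step decreases the squared distance to $y$ by at least $\frac32\tau^2-4R-4\ge\tau^2$. A $y$-path therefore stays in $B_{2R}$ and has at most $L=\lfloor\delta^{-2}\rfloor$ steps.

Let $\mathcal U$ consist of all sequences in $\Gamma\cap B_{2R}$ starting at $o$ with at most $L$ steps, together with the integers $0,\dots,\lfloor1/\delta\rfloor$. Volumes of balls grow at most exponentially, so $\log|\mathcal U|\le C_\delta R$. Let $T(y)\subset\mathcal U$ consist of the $y$-paths and of the integer $\lfloor d(o,y)/\tau\rfloor$.

Let $n=\dim\mathcal S$. Given $x_0,\dots,x_n\in B_R$, let $\Lambda\subset\mathcal U$ consist of all the integers of $\mathcal U$, and of the sequences in which every step $w\to w'$ satisfies $w'\in\bigcup_iA(w,x_i)$. The sizes of $T(y)$ and $\Lambda$ are bounded by a number $s$ depending only on $\delta$ and the cone.

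**2. Features.** Put $B=\lceil4s^2/\delta\rceil$ and $K=\lceil B^2\log|\mathcal U|\rceil+1$. There are maps $h_1,\dots,h_K:\mathcal U\to\{1,\dots,B\}$ such that any two distinct elements have the same image under at most $2K/B$ of them. Indeed, for independent uniformly random maps, Hoeffding's inequality bounds the probability of failure by $|\mathcal U|^2e^{-2K/B^2}<1$.

The features are the indicator functions
$$y\mapsto1_{\{h_j(T(y))=Q\}},\qquad1\le j\le K,\quad Q\subset\{1,\dots,B\}.$$
There are $K2^B\le C_\delta R$ of them. They do not depend on $\Lambda$.

Let $y$ have law $\mu$, and let $j$ be uniform and independent of $y$. The averaged features determine the law of $(j,h_j(T(y)))$, hence that of $\Lambda\cap h_j^{-1}(h_j(T(y)))$. This set equals $\Lambda\cap T(y)$, except with probability at most $2s^2/B\le\delta/2$. Consequently, for two measures with the same averaged features, and for every $\Lambda$ as above, the sets $\Lambda\cap T(y)$ can be coupled so as to agree with probability at least $1-\delta$.

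**3. A common answer for $n+1$ measures.** Let $\mu_0,\dots,\mu_n\in\mathbb P_R$ have the same averaged features. Build $\Lambda$ from the points $x_i=F(\mu_i)\in B_R$. Let $v(y)$ be the endpoint of a longest path in $\Lambda\cap T(y)$, ties being broken by a fixed order. It depends on $y$ only through $\Lambda\cap T(y)$.

A point of $A(v(y),y)\cap A(v(y),x_i)$ would extend this path to a longer $y$-path. That path would have at most $L$ steps, and so would belong to $\Lambda$. These intersections are therefore empty, and Lemma 4 applies to $(v(y),x_i,y)$ for all $i$.

Suppose $r\ge3$. Let $m_i(y)$ be the midpoint of $x_i$ and $y$. Since $\log_{x_i}m_i(y)=\frac12\log_{x_i}y$, Eq.5 shows that $(m_i)_*\mu_i$ has Fréchet mean $x_i$. By Eq.4 and Lemma 4,
$$d(F(v_*\mu_i),x_i)\le\int d(v(y),m_i(y))\,d\mu_i(y)\le\kappa_r^+\sigma(\mu_i)+C\delta R.$$
By the coupling of step 2 and Eq.4, $F(v_*\mu_i)$ is within $4\delta R$ of $z=F(v_*\mu_0)$. Hence $d(z,x_i)\le\kappa_r^+\sigma(\mu_i)+C\delta R$ for every $i$.

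Suppose $r=2$. Then $z_1(w,y)$ lies on $[w,y]$, at distance $\tau/\sqrt2$ from $w$. If the chosen path has $j$ steps, $d(v(y),y)$ is within $2L\le\tau$ of $d(o,y)-j\tau/\sqrt2$. By the last assertion of Lemma 4,
$$d(x_i,y)=d(x_i,v(y))+\tau\lfloor d(o,y)/\tau\rfloor-j\tau/\sqrt2+O(\tau).$$
Up to $O(\delta R)$, this is a function of $\Lambda\cap T(y)$. By step 2, the integrals of $d(x_i,\cdot)^2$ against any two of the measures differ by at most $C\delta R^2$. Eq.3 then gives
$$\begin{aligned}d(x_0,x_i)^2&\le\int\big(d(x_i,\cdot)^2-d(x_0,\cdot)^2\big)d\mu_0\\&\le\int\big(d(x_i,\cdot)^2-d(x_0,\cdot)^2\big)d\mu_i+C\delta R^2\le C\delta R^2,\end{aligned}$$
and we take $z=x_0$.

In both cases, for $\delta$ small enough in terms of $\varepsilon$, the point $z$ satisfies $d(z,F(\mu_i))\le\kappa\sigma(\mu_i)+\varepsilon R$ for $i=0,\dots,n$.

**4. Definition of $\Phi$.** In an $n$-dimensional Hadamard manifold, finitely many convex sets have a common point whenever any $n+1$ of them do, see Ivanov (2014), Theorem 1.1. By compactness, this extends to arbitrary families of closed balls.

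Fix a value of the averaged features. For each $\mu\in\mathbb P_R$ giving this value, consider the closed ball of center $F(\mu)$ and radius $\kappa\sigma(\mu)+\varepsilon R$. By step 3, any $n+1$ of these balls meet, so all of them do. Let $\Phi$ send the value to one of their common points, and send unattained values to $o$. The resulting mean satisfies Theorem 3. $\square$
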